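# On the Value of Weak Public Representations for Private Transfer Learning: Minimax Rates for Upgrading a Private Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A private model trained on a public representation inherits the error of that representation. Better representations appear later, but by then the privacy budget may be spent and the private data deleted. We ask how well a private model can be *upgraded* to a later representation by post-processing alone, in the shared-subspace model of Thaker, Setlur, Wu and Smith. We first observe that the bias of their linear probe can be removed after the fact. We then determine the optimal error over all private algorithms, as a function of the public data available at training time. Under concentrated differential privacy our bounds match up to absolute constants, outside a constant-factor window around one phase transition. Public data far too scarce to estimate the representation can reduce the cost of privacy polynomially. For a rank-two representation in $d$ dimensions, public data that cannot be distinguished from pure noise lowers the private sample complexity of upgrading from $d^{1/2}$ to $d^{1/3+o(1)}$.

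## 1 Introduction

Accurate differentially private models are commonly built by fitting a small head on publicly pretrained features. Thaker et al. [1] explain why this can work under severe concept shift. In their model, $t$ public regression tasks and one private task lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. The learner estimates the subspace from $n_1$ public samples and fits a linear probe on $n_2$ private samples. If the subspace has error $\gamma_0$, the excess risk is, up to logarithms,

$$\frac{k}{n_2}+\frac{k^2}{n_2^2\varepsilon^2}+\gamma_0^2 .$$

They also show that predictors in the estimated subspace cannot avoid the bias $\gamma_0^2$.

This analysis treats the public data as fixed. In practice public corpora keep growing, while a sensitive dataset may be available only once. Its owner then needs to know whether an early release is permanently limited by an early representation. More generally, *how much public data must exist when the private data is used, if the final predictor can be assembled later?*

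**Our contributions.** We study procedures that make one private release using the *early* public data, and later combine it with a better representation.

First, we observe that the probe of [1] can be upgraded without retraining (Section 4). An early representation of constant accuracy is already as good as a perfect one, up to a constant factor.

Our main result gives the optimal rate (Section 5). Suppose each public task has $m$ early samples, so that $n_1=tm$, and the subspace is eventually known. The minimax squared error, capped at a constant, is of order

$$\frac{k}{n_2}+\frac{k^2}{n_2^2\varepsilon^2}+\frac{kd}{n_2^2\varepsilon^2}\left(1+\frac{n_1}{k(q+n_2\varepsilon^2)}\right)^{-1},\qquad 
q=\begin{cases}k,& tm^2\ge C_1dk^2,\\ t,& tm^2\le c_1dk^2.\end{cases}$$

The upper bound is attained in polynomial time. The lower bound holds for every private release, whether or not it is a probe.

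Finally, we show that the benefit begins before the early data can be told apart from noise (Section 5.4).

## 2 Related Work

**Transfer learning with a shared subspace.** Tripuraneni et al. [2] analyzed the nonprivate model. Niu et al. [3] showed that, for well-conditioned tasks and up to logarithms, the optimal squared subspace error is $dk/n_1+dk^2/(tm^2)$. See also Cai et al. [4]. Substituting this for $\gamma_0^2$, as in [3, Corollary 6.2], gives the best private transfer guarantee we know in this model. That guarantee does not use later public data, and it is vacuous once either term is of constant order. Our rate covers those regimes as well.

**Limits of public data in private learning.** Setlur et al. [5] prove that, for regression with a shifted public parameter, either the public or the private sample must essentially suffice alone. In the upgrade problem, the early public and private sample sizes instead trade off multiplicatively. Ganesh et al. [6] construct nonconvex problems that need both sources, and their experiments favor putting the public phase first. Neither work studies a release decoded with a later representation. For private regression without public data, see [7, 8].

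**Moving a model to a new backbone.** Reuse of adapters after a base-model update has been studied empirically [9, 10]. We know of no minimax analysis under privacy.

**Techniques we borrow.** Our decoder is the oblique projection of sampling theory [11], or equivalently an instrumental-variables estimator. The lower bound starts from tracing attacks [12, 7] and the integration by parts behind the van Trees inequality [13]. Lemma A.2 uses the Gaussian smoothing argument of Bauerschmidt and Bodineau [14]. Proposition 5.3 is a standard second-moment calculation, as in [15]. The new steps are to average the attack over the posterior of the representation, and to bound that posterior's second moment when the representation cannot be estimated.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_k$ for the $k$th singular value, $F^+$ for the pseudoinverse, and $\angle$ for the largest principal angle. The letters $c,C$ denote positive absolute constants that may change between lines, and $\lesssim,\asymp$ hide such constants. Numbered constants are fixed.

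### 3.1 Differential Privacy

Two datasets are neighbors if they differ in one row.

**Definition 3.1** ([16, 17]). Let $P,P'$ be the output laws of a mechanism on an arbitrary pair of neighbors. The mechanism is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\varepsilon^2/2$-zCDP if the Rényi divergences satisfy $D_a(P\|P')\le a\varepsilon^2/2$ for all $a>1$.

We take $0<\varepsilon\le1$. We use three facts from [17]:

- Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- zCDP parameters add under composition.
- For $0<\delta\le1/2$, running a zCDP algorithm with $\varepsilon/(2\sqrt{\log(1/\delta)})$ in place of $\varepsilon$ gives $(\varepsilon,\delta)$-DP.

### 3.2 Problem Setting: Upgrading a private release

An *instance* consists of $B\in\mathbb R^{d\times k}$ with orthonormal columns and heads $\alpha_1,\dots,\alpha_{t+1}\in\mathbb R^k$. Task $j$ generates independent samples

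$$x\sim N(0,I_d),\qquad y=x^\top\theta_j+\eta,\qquad \theta_j=B\alpha_j,$$

with $\eta\sim N(0,1)$ independent of $x$. Following [1, 2], the heads are normalized and the public heads are diverse:

$$\tfrac12\le\|\alpha_j\|\le2\quad(j\le t+1),\qquad \sum_{j\le t}\alpha_j\alpha_j^\top\succeq\frac{t}{8k}I. \tag{1}$$

The early public data $D$ contains $m$ samples $(X_j,y_j)\in\mathbb R^{m\times d}\times\mathbb R^m$ from each task $j\le t$. The private data $S$ contains $n_2$ samples from the task $\theta:=\theta_{t+1}$. The excess risk of $\hat\theta$ is $\frac12\|\hat\theta-\theta\|^2$. Throughout, for a large constant $C_0$,

$$2\le k\le t,\qquad d\ge C_0k,\qquad m\ge C_0\log t .$$

An *upgrade procedure* has two steps.

1. **Release.** From $(S,D)$ it computes an arbitrary message $M$, which must be private in $S$ for every $D$.
2. **Decode.** From $M$, $D$ and a later orthonormal estimate $\tilde B\in\mathbb R^{d\times k}$ it computes $\hat\theta$, without access to $S$.

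**Assumption 3.2** (late oracle). On each instance, $\tilde B$ is independent of $(S,D,M)$ and satisfies $\sin\angle(\tilde B,B)\le\gamma$. The law of its span is invariant under all orthogonal $O$ with $OB=B$.

Any rotation-equivariant estimator run on fresh public samples, such as that of [2], satisfies this assumption conditionally on having error at most $\gamma$.

## 4 Later Public Data Removes the Bias of a Private Probe

A probe on an early representation $\hat B$ estimates $\hat B^\top\theta$. These $k$ numbers determine $\theta$ once $B$ is known, provided $\hat B^\top B$ is invertible.

**Proposition 4.1.** *Let $\hat B,\tilde B\in\mathbb R^{d\times k}$ be orthonormal, with $\cos\angle(\hat B,B)\ge\lambda>0$ and $\sin\angle(\tilde B,B)\le\gamma\le\lambda/2$. For any $\hat\alpha\in\mathbb R^k$, the predictor $\hat\theta=\tilde B(\hat B^\top\tilde B)^{-1}\hat\alpha$ satisfies*

$$\|\hat\theta-\theta\|\le\frac{3\|\hat\alpha-\hat B^\top\theta\|+8\gamma}{\lambda}.$$

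*Proof.* We have $\sigma_k(\hat B^\top\tilde B)\ge\lambda\sqrt{1-\gamma^2}-\gamma\ge\lambda/3$. The residual $\zeta=(I-\tilde B\tilde B^\top)\theta$ has norm at most $2\gamma$, and

$$\hat\theta-\theta=\tilde B(\hat B^\top\tilde B)^{-1}(\hat\alpha-\hat B^\top\theta+\hat B^\top\zeta)-\zeta .\qquad\square$$

For the algorithm of [1], $\|\hat\alpha-\hat B^\top\theta\|^2$ is the error of $k$-dimensional private regression. The early error $\gamma_0$ therefore costs a factor $1/(1-\gamma_0^2)$ in place of an additive $\gamma_0^2$. This is consistent with their lower bound, because $\hat\theta$ leaves the span of $\hat B$.

The remaining question is what to release when $\hat B$ is nearly orthogonal to $B$.

## 5 Minimax Rates for Upgrading

### 5.1 The rate

Define the strength of the early data, the gain it provides, and the resulting rate:

$$\Lambda=\frac{tm^2}{dk^2},\qquad G(q)=1+\frac{n_1}{k(q+n_2\varepsilon^2)},$$

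$$\Psi(q)=\min\left\{1,\ \frac{k}{n_2}+\frac{k^2}{n_2^2\varepsilon^2}+\frac{kd}{n_2^2\varepsilon^2\,G(q)}\right\}.$$

Note that $\Psi(k)\le\Psi(t)\le(t/k)\Psi(k)$.

### 5.2 An optimal private release

**Algorithm.** We release a noisy correlation vector in a subspace chosen from the early data. Fix large constants $C_1$ and $C_2\ge C_1+1$, and interpret $0/0$ as $0$.

> **Algorithm 1: Private release and later upgrade**
>
> 1. Set $q=k$ if $\Lambda\ge C_1$, and $q=t$ otherwise.
> 2. If $G(q)\le C_2$, set $V=I_d$. Otherwise let $V$ hold the top $q$ left singular vectors of $Y=\big[X_j^\top y_j/\|y_j\|\big]_{j\le t}$. Let $\ell$ be the number of columns of $V$.
> 3. Release
> $$\hat\mu=\frac1{n_2}\sum_{(x,y)\in S}\operatorname{sign}(y)\frac{\sqrt\ell\,V^\top x}{\|V^\top x\|}+N\Big(0,\frac{8\ell}{n_2^2\varepsilon^2}I_\ell\Big),\qquad \hat\tau=\frac1{n_2}\sum_{(x,y)\in S}\cos y+N\Big(0,\frac{8}{n_2^2\varepsilon^2}\Big).$$
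> 4. When $\tilde B$ arrives, compute $\hat v=\tilde B(V^\top\tilde B)^+\hat\mu$. Let $\hat r\in[\frac12,2]$ minimize $|e^{-(1+r^2)/2}-\hat\tau|$. Output $\hat\theta=\hat r\hat v/\|\hat v\|$.

**Theorem 5.1** (upper bound). *Algorithm 1 is $\varepsilon^2/2$-zCDP. Under Assumption 3.2, on every instance and with probability at least $0.9$,*

$$\|\hat\theta-\theta\|^2\le C\big(\Psi(q)+\gamma^2\big),$$

*where $q=k$ if $\Lambda\ge C_1$ and $q=t$ otherwise.*

*Proof sketch.* The learned subspace $V$ retains a fraction of order $\rho=\min\{1,n_1/(dk)\}$ of the squared norm of every vector in the span of $B$. Decoding amplifies the noise variance by $1/\rho$, but only $k$ coordinates of the noise survive. By rotation invariance, the error of $\tilde B$ is nearly orthogonal to $V$, so it is not amplified. The full proof is in Appendix B.1.

**Discussion.** Once $n_1\ge dk$ and $\Lambda\ge C_1$, the rate is that of private regression with $B$ known in advance. This amount of early data does not depend on the target accuracy. Below the threshold, the algorithm keeps a direction for every public task and lets the decoder find the relevant combinations.

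### 5.3 Lower bound for all private releases

**Theorem 5.2** (lower bound). *Consider any upgrade procedure whose release is $\varepsilon^2/2$-zCDP, or is $(\varepsilon,\delta)$-DP with $\delta\le1/n_2$. Give its decoder $B$ and $\alpha_1,\dots,\alpha_t$ exactly. There is an instance on which*

$$\Pr\big[\|\hat\theta-\theta\|^2>c\,\Psi(k)\big]>1/3 .$$

*If $\Lambda\le c_1$, for a small constant $c_1$, the same holds with $\Psi(t)$.*

*Proof sketch.* A tracing attack correlates the final error with the score of each private sample. Applied directly, it gives only the $k$-dimensional rate. However, the law of the release depends on the instance only through $\theta$ and $D$. We may therefore average the attack's test vector over the remaining uncertainty in $B$, without changing its expected correlation.

Averaging shortens the test vector by an amount governed by the posterior second moment of $B$. For $\Lambda\le c_1$ we bound this moment by reducing to one unknown direction with unknown task signs. The main step shows that the posterior of these signs is a high-temperature Ising model. The full proof is in Appendix B.2.

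**Discussion.** Under zCDP, the two theorems match whenever $\gamma^2\lesssim\Psi(q)$ and either $\Lambda\notin(c_1,C_1)$ or $t=O(k)$. In these cases, for $\gamma=0$, the private sample size needed for a small constant error is

$$n_2\asymp\frac k\varepsilon+\min\left\{\frac{\sqrt{dk}}{\varepsilon},\ \ \frac{dk^2}{n_1}+\frac k\varepsilon\sqrt{\frac{dq}{n_1}}\right\}. \tag{2}$$

The transition at $\Lambda\asymp1$ is abrupt. Suppose $t\le d$, $n_2\varepsilon^2\le k$ and $\Psi(t)<1$. Then a constant-factor increase in $m$ that crosses the window reduces the minimax error by a factor of order $t/k$.

### 5.4 Public data that looks like noise still helps

**Proposition 5.3.** *Let $k=2$. Draw $B$ uniformly, and draw the heads independently and uniformly from the unit circle. If $tm^2=o(d)$, the law of $D$ is within $o(1)$ in total variation of the law in which all labels are $N(0,2)$ and independent of the covariates.*

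The proof is in Appendix B.3. These random instances satisfy (1) with probability tending to one as $t\to\infty$.

**Discussion.** Take $k=2$ and $\varepsilon=1$. A release that ignores the early data needs $n_2\gtrsim\sqrt d$, by (2) with $t$ and $m$ constant. Now take $t=m=\lceil d^{1/3-a}\rceil$ with $0<a<1/12$. No test can distinguish this early data from noise, yet (2) gives $n_2\asymp d^{1/3+2a}$. The data helps because it is weakly correlated with $B$, and the decoder can use that correlation once $B$ is known.

The exponent $1/3$ is optimal in this regime. If $tm^2=o(d)$, then $d/n_1\gtrsim m$, and (2) is at least of order $\min\{\sqrt d,\ m+\sqrt{d/m}\}\gtrsim d^{1/3}$.

## 6 Discussion and Limitations

A public representation serves two purposes in private transfer. It tells the learner where to spend the privacy budget, and it expresses the final predictor. Only the first is needed at training time, and a much weaker representation suffices for it.

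Our analysis has several limits. We do not locate the transition inside $c_1<\Lambda<C_1$, and we do not claim that the $\gamma^2$ term is optimal when it dominates. Under $(\varepsilon,\delta)$-DP, our bounds differ by a factor of at most $O(\log(1/\delta))$. Like [1], we assume linear representations and a known Gaussian covariate law. The decoder relies on that law, so the results do not cover unknown covariate shift. We have not tested the method on neural representations.

## A Technical lemmas

**Lemma A.1** (standard facts).

(a) *Let $Z$ be a centered Gaussian $a\times b$ matrix whose entries have joint covariance at most $I$. Then $\|Z\|^2\le C(a+b)$, both in expectation and with probability at least $1-e^{-10(a+b)}$.*

(b) *Let $N_1,\dots,N_b$ be independent symmetric $a\times a$ matrices. Suppose $v^\top N_jv$ has sub-exponential norm at most $L$ for all $j$ and all unit $v$. Then $\|\sum_j(N_j-\mathbb EN_j)\|\le CL(\sqrt{ab}+a)$ with probability at least $1-e^{-10a}$.*

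(c) *Let $y=X\beta+\eta$, with $X$ and $\eta$ independent and standard Gaussian. Given $y$,*

$$\frac{X^\top y}{\|y\|}\sim N\left(\frac{\|y\|\,\beta}{1+\|\beta\|^2},\ I-\frac{\beta\beta^\top}{1+\|\beta\|^2}\right).$$

(d) *A density $e^{-\psi}$ with $\nabla^2\psi\succeq aI\succ0$ has covariance at most $I/a$.*

Parts (a) and (b) follow from a $1/4$-net together with Gaussian tails and Bernstein's inequality, respectively [18, Chapter 4]. Part (c) is Gaussian conditioning. Part (d) is the Brascamp–Lieb inequality [19].

**Lemma A.2** (after [14]). *Let $s\in\{\pm1\}^t$ have law proportional to $\exp(s^\top Js/2)$, with $J$ symmetric. If $\|J-J_0\|\le1/4$ for some diagonal $J_0$, then $\mathbb Ess^\top\preceq17I$.*

*Proof.* Diagonal terms do not affect the law. Replace $J$ by $A=J-J_0+I/3$, whose spectrum lies in $[1/12,7/12]$. The centered vector $\zeta=A^{1/2}s+N(0,I)$ has density proportional to $e^{-\|\zeta\|^2/2}\prod_j\cosh((A^{1/2}\zeta)_j)$. The Hessian of its negative logarithm is at least $I-A\succeq\frac5{12}I$. Lemma A.1(d) gives $A^{1/2}\mathbb E[ss^\top]A^{1/2}+I\preceq\frac{12}5I$, and the claim follows. $\square$

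The next lemma shows that, below the threshold, no direction computed from all the tasks correlates with the hidden vector much better than one computed from a single task.

**Lemma A.3** (posterior second moment). *Let $t\ge2$, $m\ge C_0\log t$ and $0\le\kappa_j\le\kappa\le1$. Let $b\sim N(0,I_d/d)$, let $s\in\{\pm1\}^t$ be uniform, and let $X_j\in\mathbb R^{m\times d}$ and $\eta_j\in\mathbb R^m$ be standard Gaussian, all independent. Put $y_j=s_j\kappa_jX_jb+\eta_j$. If $\lambda:=\kappa^2m\sqrt{t/d}$ is at most a small constant, then*

$$\mathbb E\,\big\|\mathbb E[bb^\top\mid X,y]\big\|\le C(1+\kappa^2m)/d .$$

*Proof.* The posterior of $(b,s)$ is proportional to $\exp(-\frac12b^\top Hb+b^\top Us)$, where

$$H=dI+\sum_j\kappa_j^2X_j^\top X_j,\qquad U=[\kappa_jX_j^\top y_j]_{j\le t}.$$

Call an event *likely* if it fails with probability at most $C\min(t,d)^{-2}$. By chi-squared tail bounds, the following event is likely:

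$$\|b\|\le2,\qquad\max_j\|y_j\|^2\le10m. \tag{3}$$

**Case 1: $t\le d$.** Integrating out $b$ shows that $s$ has the law in Lemma A.2 with $J=U^\top H^{-1}U$. Moreover,

$$\mathbb E[bb^\top\mid X,y]=H^{-1}+H^{-1}U\,\mathbb E[ss^\top\mid X,y]\,U^\top H^{-1}. \tag{4}$$

We show that $J$ is nearly diagonal. Stack the designs into $X\in\mathbb R^{tm\times d}$. Let $\mathsf K\in\mathbb R^{tm\times tm}$ be diagonal with value $\kappa_j$ on block $j$. Let $\mathsf Y\in\mathbb R^{tm\times t}$ have $y_j$ in block $j$ of column $j$ and zeros elsewhere. Let $Q$ be $\mathsf Y$ with normalized columns. Set

$$\Gamma=\mathsf KXX^\top\mathsf K/d,\qquad \mathcal E=\frac{XX^\top-(d-1)I}{d},\qquad R=\Big(I+\tfrac{d-1}d\mathsf K^2\Big)^{-1}.$$

Then $J=\mathsf Y^\top(I-(I+\Gamma)^{-1})\mathsf Y$, and the resolvent identity gives

$$(I+\Gamma)^{-1}=R-R\mathsf K\mathcal E\mathsf KR+R\mathsf K\mathcal E\mathsf K(I+\Gamma)^{-1}\mathsf K\mathcal E\mathsf KR .$$

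On (3), the matrix $J_0=\mathsf Y^\top(I-R)\mathsf Y$ is diagonal with norm at most $10\kappa^2m$. Also, $\mathsf KR\mathsf Y$ equals $Q$ times a diagonal matrix of norm at most $\kappa\sqrt{10m}$. Hence

$$\|J-J_0\|\le10\kappa^2m\|Q^\top\mathcal EQ\|+10\kappa^4m\|\mathcal EQ\|^2. \tag{5}$$

Write $XX^\top=\xi\xi^\top+X_\perp X_\perp^\top$ with $\xi=Xb/\|b\|$. Given $(b,s)$, the $tm\times(d-1)$ matrix $X_\perp$ is standard Gaussian and independent of $(\xi,y)$. Let $Q_\perp$ complete $Q$ to an orthonormal basis. Then $Z_1=Q^\top X_\perp$ and $Z_2=Q_\perp^\top X_\perp$ are independent standard Gaussian matrices. The following bounds are likely:

- $\|\xi\|^2\le Ctm$.
- $\|Q^\top\xi\|^2\le Ct(1+\kappa^2m)\le C\sqrt{dt}$. Indeed, given $(b,s,y)$ satisfying (3), Lemma A.1(c) shows that the coordinates are independent Gaussians with variance at most $1$ and squared mean at most $40\kappa^2m$.
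- $\|Z_1Z_1^\top-(d-1)I\|\le C\sqrt{dt}$, by Lemma A.1(b).
- $\|Z_2Z_1^\top\|\le C\sqrt{tmd}$, by Lemma A.1(a) conditionally on $Z_1$.

They imply $\|Q^\top\mathcal EQ\|\le C\sqrt{t/d}$ and $\|Q_\perp^\top\mathcal EQ\|\le C\sqrt{tm/d}$. By (5), $\|J-J_0\|\le C(\lambda+\lambda^2)\le1/4$.

Thus the $(X,y)$-measurable event $\{\|J-J_0\|\le1/4,\ \|J_0\|\le10\kappa^2m\}$ is likely. On it, Lemma A.2 and $\|H^{-1}U\|^2\le\|J\|/d$ bound the norm of (4) by $(1+17\|J\|)/d\le C(1+\kappa^2m)/d$.

Off this event, bound the norm of (4) by $1/d+\mathbb E[\|\bar b\|^2\mid X,y]$, where $\bar b=H^{-1}Us$. Given $(X,s)$, the vector $\bar b$ is centered Gaussian with covariance $I/d-H^{-1}\preceq(H-dI)/d^2$. So $\mathbb E\|\bar b\|^4\le9(\kappa^2tm/d)^2$. The failure probability is at most $C/t^2$, so by Cauchy–Schwarz this term contributes at most $C\kappa^2m/d$.

**Case 2: $t>d$.** Now $\kappa^2m\le\lambda$. The posterior density of $b$ is symmetric and proportional to $e^{-b^\top Hb/2}\prod_j\cosh((U^\top b)_j)$. The Hessian of its negative logarithm is at least $H-UU^\top$. On (3), this matrix equals $dI-\sum_jN_j$, where

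$$N_j=\kappa_j^2\big(X_j^\top y_jy_j^\top X_j\,\mathbf 1\{\|y_j\|^2\le10m\}-X_j^\top X_j\big).$$

Condition on $(b,s)$ with $\|b\|\le2$, so that the $N_j$ are independent. For unit $v$, Lemma A.1(c) shows that $v^\top N_jv$ has sub-exponential norm at most $C\kappa^2m$. It also gives

$$\mathbb E(v^\top X_j^\top y_j)^2\le\mathbb E\big[\|y_j\|^2(1+4\kappa^2\|y_j\|^2)\big]\le m+C\kappa^2m^2,$$

so $\mathbb EN_j\preceq C\kappa^4m^2I$. By Lemma A.1(b), it is likely that $\sum_jN_j\preceq C(\lambda^2+\lambda)dI\preceq dI/2$.

Hence the $(X,y)$-measurable event $H-UU^\top\succeq dI/2$ is likely. On it, Lemma A.1(d) bounds the posterior second moment by $2I/d$. Its complement contributes at most $(\mathbb E\|b\|^4\cdot Cd^{-2})^{1/2}\le C/d$. $\square$

## B Proofs for Section 5

We abbreviate $n=n_2$.

### B.1 Proof of Theorem 5.1

The two released statistics have sensitivities $2\sqrt\ell/n$ and $2/n$. Each is therefore $\varepsilon^2/4$-zCDP, which proves privacy.

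Put $\nu=n_1/k$. Define $\rho=1$ if $G(q)\le C_2$, and $\rho=\min\{1,\nu/d\}$ otherwise. When $G(q)>C_2$ we have $\nu\ge(C_2-1)q$, and there are two possibilities.

- If $q=k$, then $\nu^2=\Lambda dt\ge C_1dt$.
- If $q=t$, then $m\ge(C_2-1)k$. So $\nu=\Lambda dk/m\le d$, and in particular $t\le d$.

In every case,

$$k\le\ell\le\rho d,\qquad \min\Big\{1,\ \frac k\rho\Big(\frac1n+\frac{\ell}{n^2\varepsilon^2}\Big)\Big\}\lesssim\Psi(q). \tag{6}$$

The second bound is immediate if $G(q)\le C_2$. If $G(q)>C_2$ and $\nu\le d$, the second entry of the minimum equals $kd/(n^2\varepsilon^2(G(q)-1))$. In the remaining case $\rho=1$ and $\ell=k$.

**Lemma B.1.** *With probability at least $0.99$, $\sigma_k(V^\top B)^2\ge c\rho$.*

*Proof.* We may assume $G(q)>C_2$. With probability at least $0.999$, $\|y_j\|^2\ge(1+\|\theta_j\|^2)m/2$ for all $j\le t$. Condition on such labels. By Lemma A.1(c), $Y=\Theta+Z$, where $\Theta$ has columns $\|y_j\|\theta_j/(1+\|\theta_j\|^2)$, and $Z$ has independent centered Gaussian columns with covariance at most $I$. By (1), $\sigma_k(\Theta)^2\ge\nu/80$. The applications of Lemma A.1 below have total failure probability less than $0.001$.

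*Suppose $t\le d$.* Let $B_\perp$ complete $B$ to an orthonormal basis, and put $Y_\parallel=B^\top Y$ and $Y_\perp=B_\perp^\top Y$. The matrix $Y_\perp$ is standard Gaussian. Since $\nu/t$ exceeds a large constant and $\|B^\top Z\|\le C\sqrt t$,

$$\sigma_k(Y_\parallel)^2\ge\nu/100,\qquad\|Y_\perp\|^2\le Cd,\qquad\|Y_\perp^\top Y_\perp-(d-k)I\|\le C\sqrt{dt}.$$

If $q=t$, then $V$ spans the columns of $Y$. For a unit $a\in\mathbb R^k$, take $z=Y_\parallel^+a$. Then

$$\|V^\top Ba\|^2\ge\frac{\langle Ba,Yz\rangle^2}{\|Yz\|^2}\ge\frac1{1+Cd/\nu}\ge c\rho .$$

If $q=k$, let $z$ be a unit vector in the top $k$ right singular space of $Y$. Weyl's inequality gives $\|Yz\|^2\ge\nu/100+d-k-C\sqrt{dt}$. Hence $\|Y_\parallel z\|^2\ge\nu/100-2C\sqrt{dt}\ge\nu/200$, and so $\|B^\top Yz\|^2\ge c\rho\|Yz\|^2$. The vectors $Yz$ cover every direction in the span of $V$. Since $V^\top B$ is square, the claim follows.

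*Suppose $t>d$,* so that $q=k$. Write

$$YY^\top-tI=\Theta\Theta^\top-\sum_j\frac{\theta_j\theta_j^\top}{1+\|\theta_j\|^2}+(\Theta Z^\top+Z\Theta^\top)+(ZZ^\top-\mathbb EZZ^\top).$$

The subtracted sum is at most $(2/m)\Theta\Theta^\top\preceq\Theta\Theta^\top/4$. The restriction of $Z$ to the row space of $\Theta$ has norm at most $C\sqrt d$. Thus $2|v^\top\Theta Z^\top v|\le\|\Theta^\top v\|^2/4+Cd$ for unit $v$. The last term has norm at most $C\sqrt{dt}$. With $\omega=C\sqrt{dt}$, we obtain

$$\tfrac12\Theta\Theta^\top-\omega I\preceq YY^\top-tI\preceq2\Theta\Theta^\top+\omega I .$$

The $(k+1)$st eigenvalue of the middle matrix is therefore at most $\omega$. Any unit $v$ orthogonal to $V$ then has $\|\Theta^\top v\|^2\le4\omega$, and so $\|B^\top v\|^2\le320\omega/\nu\le1/2$. This gives $\sigma_k(V^\top B)^2\ge1/2$. $\square$

**The released vector.** Condition on $D$ such that Lemma B.1 holds. Put $\beta=V^\top\theta$ and $z=V^\top x\sim N(0,I_\ell)$. Then $\mathbb E[\operatorname{sign}(y)\mid z]=2\Phi(\beta^\top z/\sigma)-1$, where $\Phi$ is the normal distribution function and $\sigma^2=1+\|\theta\|^2-\|\beta\|^2\in[1,5]$. By symmetry, $\mathbb E\hat\mu=f\beta$, where

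$$f\|\beta\|=\mathbb E\Big[\big(2\Phi(\|\beta\|z_1/\sigma)-1\big)\frac{\sqrt\ell\,z_1}{\|z\|}\Big].$$

The integrand is nonnegative. It is at least $c\|\beta\|$ on the event $\{1\le z_1\le2,\ \sum_{i\ge2}z_i^2\le2\ell\}$, which has probability at least $c$. Hence $f\ge c$. Each summand of $\hat\mu$ has second moment $I_\ell$, so

$$\hat\mu=fV^\top\theta+e,\qquad\mathbb Ee=0,\qquad\mathbb Eee^\top\preceq\Big(\frac1n+\frac{8\ell}{n^2\varepsilon^2}\Big)I .$$

**The decoder.** Since $\|\hat\theta-\theta\|\le4$, we may assume that $\gamma$ is below a small constant. The span of $\tilde B$ is then the span of $B+E$ for a unique $E$ with $B^\top E=0$, and $\|E\|\le2\gamma$.

By Assumption 3.2, the law of $E$ is invariant under rotations of the complement of $B$. So $\|V^\top E\|$ is stochastically dominated by $2\gamma\|V^\top O\|$, where $O$ is a uniform orthonormal $k$-frame in that complement. Write $O=B_\perp Z(Z^\top Z)^{-1/2}$ with $Z$ a fresh standard Gaussian matrix. Lemma A.1(a,b) and (6) give, with probability at least $0.99$,

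$$\|V^\top E\|\le C\gamma\sqrt{\ell/d}\le C\gamma\sqrt\rho .$$

Then $F=V^\top(B+E)$ has $\sigma_k(F)\ge c\sqrt\rho$, and $\hat v=(B+E)F^+\hat\mu$. With $\alpha=\alpha_{t+1}$,

$$\hat v/f-\theta=E\alpha+(B+E)F^+\big(e/f-V^\top E\alpha\big).$$

The noise $e$ is independent of $F$, and $\|F^+\|_F^2\le Ck/\rho$. By Markov's inequality, with probability at least $0.99$,

$$\|\hat v/f-\theta\|^2\lesssim\gamma^2+\frac k\rho\Big(\frac1n+\frac\ell{n^2\varepsilon^2}\Big).$$

The unit vectors $\hat v/\|\hat v\|$ and $\theta/\|\theta\|$ differ by at most $2\|\hat v/f-\theta\|/\|\theta\|$.

Finally, $\mathbb E\hat\tau=e^{-(1+\|\theta\|^2)/2}$, and the derivative of $r\mapsto e^{-(1+r^2)/2}$ is bounded away from zero on $[\frac12,2]$. So $(\hat r-\|\theta\|)^2\lesssim1/n+1/(n\varepsilon)^2$ with probability at least $0.99$. A union bound and (6) finish the proof. $\square$

### B.2 Proof of Theorem 5.2

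Suppose that $\|\hat\theta-\theta\|\le\Delta$ with probability at least $2/3$ on every instance, for some $\Delta>0$. We bound $\Delta$ from below. Since $\Psi\le1$, we may assume that $\Delta$ is below a small constant.

**The priors.** Let $p=\lfloor k/2\rfloor$ and $\kappa=\sqrt{2/k}$. Let $W\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries and columns $w_i$. For angles $\phi=(\phi_1,\dots,\phi_p)$, define

$$a(\phi)=\kappa(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_p,\sin\phi_p),$$

and append a last coordinate $k^{-1/2}$ if $k$ is odd. This is a unit vector. The private task is $\theta=Wa(\phi)$, with independent uniform angles. The public tasks are $\theta_j=Wa_j$, where the $a_j$ are independent of $(W,\phi)$ and chosen in one of two ways.

- **Prior I.** The $a_j$ cycle through the standard basis of $\mathbb R^k$.
- **Prior II,** used only if $t\ge C_3k$ for a large constant $C_3$. The $a_j$ are independent copies of $a(\phi)$, with a random sign on the last coordinate if $k$ is odd.

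Let $\mathcal A$ be the event that all singular values of $W$ lie in $[\frac12,2]$ and $\sum_ja_ja_j^\top\succeq\frac t{2k}I$. Under Prior II, $\sqrt k\,a_j$ is isotropic, and it is sub-Gaussian because its blocks are independent, centered and bounded. So Lemma A.1(b) gives $\Pr[\mathcal A]\ge0.9$ under either prior.

On $\mathcal A$ we have an instance satisfying (1), with $B=W(W^\top W)^{-1/2}$ and heads multiplied by $(W^\top W)^{1/2}$. Neither $\mathcal A$ nor the decoder's side information depends on $\phi$.

Define

$$u_l=\cos\phi_l\,w_{2l-1}+\sin\phi_l\,w_{2l},\qquad b_l=-\sin\phi_l\,w_{2l-1}+\cos\phi_l\,w_{2l},\qquad T=[b_1,\dots,b_p].$$

Given $\phi$, the $u_l$ and $b_l$ are independent $N(0,I/d)$ vectors. Also $\partial_{\phi_l}\theta=\kappa b_l$ and $\partial_{\phi_l}b_l=-u_l$.

Let $z_i=(y_i-x_i^\top\theta)x_i$ be the score of the $i$th private sample, and let $z=\sum_iz_i$. Put

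$$\Pi(v)=\frac{v}{\sqrt{1+\|v\|^2/\Delta^2}},\qquad h=\mathbf 1_{\mathcal A}\,T^\top\Pi(\hat\theta-\theta).$$

Then $\|h\|\le2\Delta$.

**Lemma B.2** (accuracy forces correlation). $\mathbb E\langle Th,z\rangle\ge k/120$.

*Proof.* Fix $W$, the public heads and $D$, with $\mathcal A$ holding. The conditional expectation of $\langle\Pi(\hat\theta-\theta),b_l\rangle$ given $\phi$ is smooth and periodic in $\phi_l$. Its derivative therefore integrates to zero. The log-likelihood of $S$ has derivative $\kappa\langle b_l,z\rangle$. Evaluating $\Pi$ and its Jacobian $\nabla\Pi$ at $\hat\theta-\theta$, we get

$$\mathbb E\,\mathbf 1_{\mathcal A}\big[\kappa\langle\Pi,b_l\rangle\langle b_l,z\rangle-\kappa\,b_l^\top(\nabla\Pi)b_l-\langle\Pi,u_l\rangle\big]=0 .$$

The Jacobian is always positive semidefinite, and it is at least $I/3$ when $\|\hat\theta-\theta\|\le\Delta$. That event occurs together with $\mathcal A$ with probability at least $0.6$. On $\mathcal A$, we have $\|b_l\|^2\ge1/4$ and $\|\sum_lu_l\|/\kappa\le2\sqrt p/\kappa\le k$. Summing over $l$ and using $p\ge k/3$,

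$$\mathbb E\langle Th,z\rangle\ge0.6\,p/12-k\Delta\ge k/120.\qquad\square$$

Let $\mathcal H$ consist of $W$, $\phi$, the public heads, $D$ and the decoder's coins. Let $\mathcal F$ consist of $\phi$, $u_1,\dots,u_p$, $D$, and also $w_k$ if $k$ is odd. Since $\mathcal F$ determines $\theta$ and $D$, the pair $(S,M)$ is independent of $\mathcal H$ given $\mathcal F$.

**Lemma B.3** (averaged tracing attack). *Let $L\in\mathbb R^{d\times p}$ be a square-integrable function of $\mathcal H$, and put $K_L=\mathbb E[LL^\top\mid\mathcal F]$. Then*

$$\mathbb E\langle Lh,z\rangle\le2\Delta\sqrt{n\,\mathbb E\|L\|_F^2}, \tag{7}$$

$$\mathbb E\langle Lh,z\rangle\le4\Delta\Big(n\varepsilon\sqrt{\mathbb E\|K_L\|}+\sqrt{\mathbb E\|L\|_F^2}\Big). \tag{8}$$

*Proof.* Given $\mathcal H$, the scores are independent and centered with covariance $I$. Cauchy–Schwarz gives (7).

For (8), write $h=h(M,\mathcal H)$. For each possible message $o$, define $g(o)=\mathbb E[Lh(o,\mathcal H)\mid\mathcal F]$. Conditional independence gives $\mathbb E\langle Lh,z_i\rangle=\mathbb E\langle g(M),z_i\rangle$. By Cauchy–Schwarz,

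$$|\langle g(o),v\rangle|\le2\Delta\sqrt{v^\top K_Lv}\qquad\text{for all }o,v. \tag{9}$$

Let $M'$ be the release after sample $i$ is replaced by an independent copy. Conditionally on $\mathcal F$ and both datasets, every bounded function $f$ satisfies

$$\mathbb Ef(M)\le\mathbb Ef(M')+2\varepsilon\sqrt{\mathbb Ef(M')^2}+2\delta\sup|f| .$$

For $(\varepsilon,\delta)$-DP, this follows by applying the definition to the positive and negative parts of $f$. For zCDP it holds with $\delta=0$, because the chi-squared divergence is at most $e^{\varepsilon^2}-1\le2\varepsilon^2$.

Take $f(o)=\langle g(o),z_i\rangle$ and average over the datasets. Given $\mathcal F$, the score $z_i$ is independent of $M'$. So by (9), $f(M')$ has mean zero and second moment at most $4\Delta^2\|K_L\|$. Also by (9), $\mathbb E[\sup|f|\mid\mathcal F]\le2\Delta\sqrt{\operatorname{tr}K_L}$. Apply Jensen's inequality, sum over $i$, and use $n\delta\le1$. $\square$

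In each application below, $\mathbb E\|L\|_F^2\le k$. Since $\Delta$ is small, the last term of (8) is absorbed into the bound of Lemma B.2.

**The $k$-dimensional terms.** Use Prior I and $L=T$. We have $\mathbb E\|K_T\|\le\mathbb E\|T\|^2\le C$. So (7) and (8) give

$$\Delta^2\gtrsim\frac kn+\frac{k^2}{n^2\varepsilon^2}. \tag{10}$$

**The posterior under Prior I.** Only the tasks with heads $e_{2l-1}$ or $e_{2l}$ carry information on $b_l$. They supply $N_l\le4n_1/k$ linear Gaussian observations, and $\sum_lN_l\le n_1$. Given $\mathcal F$, each $b_l$ is therefore Gaussian with covariance at most $I/d$. With $\bar T=\mathbb E[T\mid\mathcal F]$,

$$K_{T-\bar T}\preceq(p/d)I,\qquad K_T\preceq(p/d)I+\bar T\bar T^\top .$$

Let $P_l$ project onto the span of those $N_l$ covariates, and put $T'=[P_lb_l]_{l\le p}$. The component $(I-P_l)b_l$ has conditional mean zero, so $\bar T=\mathbb E[T'\mid\mathcal F]$.

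The columns of $T'$ are independent and rotation invariant, with squared norms distributed as $\chi^2_{\min(N_l,d)}/d$. Their directions form a matrix $\Omega$ that is independent of the norms. We have $\mathbb E\|\Omega\|^2\le C$. Indeed, a standard Gaussian matrix with column directions $\Omega$ has conditional mean $(\mathbb E\chi_d)\Omega$, so Jensen's inequality and Lemma A.1(a) apply. Using Jensen's inequality again, together with chi-squared tails,

$$\mathbb E\|\bar T\|_F^2\le\frac{n_1}d,\qquad\mathbb E\|\bar T\|^2\lesssim\mathbb E\max_l\|P_lb_l\|^2\lesssim\frac{n_1/k+\log k}d .$$

Applying (8) to $T-\bar T$ and (7) to $\bar T$ gives

$$k\lesssim\Delta\Big(n\varepsilon\sqrt{k/d}+\sqrt{nn_1/d}\Big). \tag{11}$$

Applying (8) to $T$ gives

$$k\lesssim\Delta\,n\varepsilon\sqrt{(k+n_1/k)/d}. \tag{12}$$

**The posterior under Prior II.** Assume $\Lambda\le c_1$ and $t\ge C_3k$. Fix $l$, and let $\psi_j$ be the $l$th angle of $a_j$. The $l$th pair of columns of $W$ contributes to $\theta_j$ the vector

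$$\kappa\cos(\psi_j-\phi_l)\,u_l+\kappa\sin(\psi_j-\phi_l)\,b_l .$$

Enlarge $\mathcal F$ to $\mathcal F_l$ by revealing every $b_{l'}$ with $l'\ne l$, all coordinates of the public heads outside the $l$th pair, and every $\cos(\psi_j-\phi_l)$. The remaining unknowns are $b_l$ and the signs of the sines. Before $D$ is observed, these signs are independent and uniform.

After subtracting the known terms from the labels, we have the model of Lemma A.3, with $\kappa_j=\kappa|\sin(\psi_j-\phi_l)|$ and $\lambda^2=4\Lambda$. By the triangle inequality and Jensen's inequality,

$$\mathbb E\|K_T\|\le\sum_l\mathbb E\big\|\mathbb E[b_lb_l^\top\mid\mathcal F_l]\big\|\lesssim\frac{k+m}d .$$

Thus (8) gives

$$k\lesssim\Delta\,n\varepsilon\sqrt{(k+m)/d}. \tag{13}$$

**Conclusion.** Inequalities (11), (12) and (13) say that

$$\Delta^2\gtrsim\frac{kd}{n^2\varepsilon^2}\Big(1+\frac{n_1}{kx}\Big)^{-1}$$

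for $x=n\varepsilon^2$, $x=k$ and $x=t$, respectively. For $x=\max\{q,n\varepsilon^2\}$ we have $1+n_1/(kx)\le2G(q)$. Together with (10), this proves $\Delta^2\gtrsim\Psi(k)$ in all cases. It proves $\Delta^2\gtrsim\Psi(t)$ when $\Lambda\le c_1$ and $t\ge C_3k$. If $t<C_3k$, then $\Psi(t)\le C_3\Psi(k)$, so the second bound follows from the first. $\square$

### B.3 Proof of Proposition 5.3

For a unit vector $\theta$, let $L_\theta$ be the likelihood ratio of one sample against the null law. A Gaussian integral gives $\mathbb E_0[L_\theta L_{\theta'}]=(1-\langle\theta,\theta'\rangle/2)^{-1}$.

Take two independent instances. Put $O=B^\top B'$ and $r_j=\alpha_j^\top O\alpha_j'/2$. Given $O$, the $r_j$ are independent and symmetric, with $|r_j|\le\|O\|/2\le1/2$. In this range $-\log(1-r)\le r+r^2$. Hoeffding's lemma then bounds the chi-squared divergence between the two laws of $D$:

$$1+\chi^2=\mathbb E\prod_j(1-r_j)^{-m}\le\mathbb E\,e^{tm^2\|O\|_F^2/2}\le\mathbb E\,e^{2tm^2O_{11}^2}\le\Big(1-\frac{4tm^2}d\Big)^{-1/2}.$$

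The second inequality is Hölder's inequality over the four identically distributed entries of $O$. The third holds because the even moments of a coordinate of a uniform unit vector are at most those of $N(0,1/d)$. The right side tends to $1$, so the total variation distance tends to $0$. $\square$
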